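# A Short Convergence Proof for a Gradient Projection Algorithm in Nonnegative Sparsity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Li, Sun, and Qu proposed a gradient projection algorithm for minimizing a smooth function over the nonnegative sparse vectors. Their main theorem asserts that accumulation points are $\alpha$-stationary and that, for restricted convex objectives, the projected gradients tend to zero. We derive both conclusions from one elementary inequality, without convexity. Two conditions used in the original proof are missing from the printed statement. We make them explicit and show that the theorem is false if either is omitted.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, and let $1\le s<n$ be an integer. We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in R^n_+:\|x\|_0\le s\},\tag{1}$$

where $\|x\|_0$ is the number of nonzero entries of $x$. Nonnegative compressed sensing is a standard instance.

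Beck and Eldar [1] proved that the accumulation points of iterative hard thresholding are stationary when $\nabla f$ is Lipschitz continuous. Pan, Xiu, and Zhou [2] and Pan, Zhou, Xiu, and Qi [3] treated nonnegativity constraints with Armijo-type stepsizes. Li, Sun, and Qu [4] computed the stepsize from difference quotients of $\nabla f$ at the current iterate. Their main result [4, Theorem 1] rests on seven lemmas and a coordinatewise case analysis. For backtracking methods and locally Lipschitz gradients, Olikier and Waldspurger [5] obtained the same kind of stationarity on arbitrary closed sets, and Kume and Yamada [6] extended this to proximal gradient methods. The shortest argument we know for both kinds of conclusion is that of Pauwels [7, Theorems 2 and 4], for a constant stepsize and a Lipschitz gradient. It applies the descent lemma, shows that $x^{k+1}-x^k\to0$, and then uses the closed graph of the projection.

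Our proof keeps an arbitrary feasible point in the descent estimate, so that stationarity is simply the limit of that estimate. It needs no vanishing increments, no closed-graph lemma, no convergent subsequence of stepsizes, and no formula for the projection. The ingredients are classical. Passing to the limit against a fixed comparison point is the device of Razaviyayn, Hong, and Luo [8, Theorem 1], who use a convex feasible set and a continuous global majorant of $f$. Our bound on the projected gradient follows the sufficient-decrease and relative-error pattern of Attouch, Bolte, and Svaiter [9], which also appears, without convexity, in [7].

As printed, [4, Theorem 1] is false. Its proof uses two further conditions: the stepsizes stay away from zero, and the difference quotients are controlled along the whole segment between consecutive iterates. We prove the theorem under these two conditions and add no others.

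Section 2 fixes the notation. Section 3 gives the proof, followed by two consequences and the counterexamples. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

For $x,y\in R^n$ and $\alpha>0$, put

$$\begin{aligned}
I_1(x)&=\{i:x_i\ne0\},\\
P_C(x)&=\operatorname{argmin}_{y\in C}\|y-x\|,\\
q_\alpha(x,y)&=\langle\nabla f(x),y-x\rangle+\frac{\|y-x\|^2}{2\alpha}.
\end{aligned}\tag{2}$$

The norm is Euclidean. The set $C$ is closed, so $P_C(x)$ is nonempty. We write $e_i$ for the coordinate vectors and $\nabla_\Gamma f$ for the subvector of $\nabla f$ indexed by $\Gamma$.

### 2.2. Definitions

*Definition 1.* A point $x^*\in C$ is *$\alpha$-stationary* if $x^*\in P_C(x^*-\alpha\nabla f(x^*))$ for some $\alpha>0$.

*Definition 2.* As in [4, (29)], the *norm of the projected gradient* at $x\in C$ is $\|\nabla_{I_1(x)}f(x)\|$.

*Definition 3.* Suppose that

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac l2\|y-x\|^2\quad\text{whenever }|I_1(x)\cup I_1(y)|\le2s.\tag{3}$$

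Then $f$ is *$2s$-restricted convex* ($2s$-RC) if $l=0$, and *$2s$-restricted strongly convex* ($2s$-RSC) if $l>0$. Theorem 1 uses neither property.

### 2.3. Lemmas

**Lemma 1.** *For $\alpha>0$, the set $P_C(x-\alpha\nabla f(x))$ consists of the minimizers of $q_\alpha(x,\cdot)$ on $C$.*

*Proof.* We have $\|y-x+\alpha\nabla f(x)\|^2=2\alpha q_\alpha(x,y)+\alpha^2\|\nabla f(x)\|^2$. □

## 3. Main Results

We recall the method of [4]. The stopping test is omitted because the results concern infinite sequences.

**Algorithm 1**

*Step 1.* Choose $x^0\in C$ and set $k=0$.

*Step 2.* For $\alpha\ge0$, let $x^k(\alpha)$ be any point of $P_C(x^k-\alpha\nabla f(x^k))$, and put $z^k(\alpha,\theta)=x^k+\theta(x^k(\alpha)-x^k)$. Set

$$L_k=\sup_{\alpha>0,\ 0\le\theta\le1}\frac{\|\nabla f(z^k(\alpha,\theta))-\nabla f(x^k)\|}{\|z^k(\alpha,\theta)-x^k\|},\tag{4}$$

where $0/0$ is read as $0$.

*Step 3.* Choose $\alpha_k\ge0$ with $3\alpha_kL_k\le1$. Set $x^{k+1}=x^k(\alpha_k)$, increase $k$ by one, and return to Step 2.

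The assumptions are as follows:

- (H1) $L_k<\infty$ for every $k$.
- (H2) $f$ is bounded below on $C$.
- (H3) $\liminf_k\alpha_k>0$.

This differs from the printed setting of [4] in two places. First, (H3) is not listed there, but it is asserted along subsequences in [4, (35)] and needed to pass from (55) to (56) in that paper. Second, [4] fixes $\theta$ in Step 1, but then applies $L_k$ to every $\theta\in[0,1]$ in [4, (14)], which is what (4) permits. Examples 1 and 2 show that neither correction can be dropped.

Throughout, $\{x^k\}$ is generated by Algorithm 1, (H1) and (H2) hold, and

$$d^k=x^{k+1}-x^k,\qquad\delta_k=f(x^k)-f(x^{k+1}),\qquad\Gamma_k=I_1(x^k).$$

Steps 2 and 3 give

$$\alpha_k\|\nabla f(z)-\nabla f(x^k)\|\le\tfrac13\|d^k\|\quad\text{for all }z\in[x^k,x^{k+1}].\tag{5}$$

**Lemma 2.** *If $\alpha_k>0$, then*

$$\frac{\|d^k\|^2}{6\alpha_k}\le\delta_k+q_{\alpha_k}(x^k,y)\quad\text{for all }y\in C.\tag{6}$$

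*Proof.* By the mean value theorem and (5), some $z\in[x^k,x^{k+1}]$ satisfies

$$-\delta_k=\langle\nabla f(z),d^k\rangle\le\langle\nabla f(x^k),d^k\rangle+\frac{\|d^k\|^2}{3\alpha_k}=q_{\alpha_k}(x^k,x^{k+1})-\frac{\|d^k\|^2}{6\alpha_k}.$$

By Lemma 1, $q_{\alpha_k}(x^k,x^{k+1})\le q_{\alpha_k}(x^k,y)$. □

**Theorem 1.** *The following statements hold:*

1. *If $x^k\to x^*$ along a subsequence on which $\alpha_k\ge a>0$, then $x^*\in P_C(x^*-a\nabla f(x^*))$.*
2. *For every $k$, $\ \alpha_k\|\nabla_{\Gamma_{k+1}}f(x^{k+1})\|^2\le\frac{32}3\delta_k$, and $\sum_k\delta_k<\infty$.*

*In particular, under (H3), every accumulation point of $\{x^k\}$ is $\alpha$-stationary and $\|\nabla_{\Gamma_k}f(x^k)\|\to0$.*

*Proof.* If $\alpha_k=0$, then $d^k=0$ and $\delta_k=0$. Otherwise, (6) with $y=x^k$ gives

$$\delta_k\ge\frac{\|d^k\|^2}{6\alpha_k}.\tag{7}$$

Thus every $\delta_k$ is nonnegative, and the telescoping series $\sum_k\delta_k$ converges by (H2). Hence $\delta_k\to0$.

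(1) Fix $y\in C$. Along the subsequence, (6) and $\alpha_k\ge a$ give

$$0\le\delta_k+q_a(x^k,y)\longrightarrow q_a(x^*,y).$$

Since $x^*\in C$ and $q_a(x^*,x^*)=0$, the point $x^*$ minimizes $q_a(x^*,\cdot)$ on $C$. Apply Lemma 1.

(2) We may assume $\alpha_k>0$. For $i\in\Gamma_{k+1}$, the point $x^{k+1}+te_i$ lies in $C$ for small $|t|$. So the $i$th partial derivative of $q_{\alpha_k}(x^k,\cdot)$ vanishes at its minimizer $x^{k+1}$:

$$\alpha_k\nabla_if(x^k)=-d_i^k\qquad(i\in\Gamma_{k+1}).\tag{8}$$

Together with (5) at $z=x^{k+1}$, this gives $\alpha_k\|\nabla_{\Gamma_{k+1}}f(x^{k+1})\|\le\frac43\|d^k\|$. Square, divide by $\alpha_k$, and use (7). □

This completes the proof of the main theorem. Nothing below is needed for it.

*Remark 1.* The intermediate claim $d^k\to0$, through which the proofs in [1, 2, 4, 7] pass, can fail for Algorithm 1 even under (H3). Take $n=2$, $s=1$, $x^0=e_1$, and any $C^1$ function that is bounded below and equals $1/x_1$ for $x_1\ge1$. At $x^k=te_1$ we have $L_k=2/t^3$. The largest stepsizes then give $x^k=(7/6)^ke_1$, so $\|d^k\|\to\infty$. Theorem 1 covers this case.

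The optimality and linear convergence results of [4] also follow quickly, the latter with a different contraction factor.

**Theorem 2.** *Assume (H3), let $f$ be $2s$-RC, and let $x^*$ be an accumulation point of $\{x^k\}$. Then $x^*$ is a global minimizer of (1) if $\|x^*\|_0<s$, and a local minimizer if $\|x^*\|_0=s$.*

*Proof.* By Theorem 1 and Lemma 1, $q_a(x^*,\cdot)\ge0$ on $C$ for some $a>0$. Testing at $x^*+te_i$ with $t\to0$ gives $\nabla_if(x^*)=0$ for $i\in I_1(x^*)$.

If $\|x^*\|_0<s$, the same test with $t\downarrow0$ gives $\nabla_if(x^*)\ge0$ for all other $i$. Hence $\langle\nabla f(x^*),y-x^*\rangle\ge0$ for every $y\in C$. If $\|x^*\|_0=s$, every $y\in C$ near $x^*$ has support $I_1(x^*)$, and this inner product is zero. In both cases, (3) gives $f(y)\ge f(x^*)$. □

**Theorem 3.** *Assume (H3), let $f$ be $2s$-RSC with parameter $l$, and suppose that $x^k\to x^*$ with $\|x^*\|_0=s$. Then, for all large $k$,*

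$$\|x^{k+1}-x^*\|^2\le(1-l\alpha_k)\|x^k-x^*\|^2.$$

*In particular, the convergence is Q-linear.*

*Proof.* For large $k$, we have $\alpha_k>0$ and $\Gamma_{k+1}=I_1(x^*)$. Expanding the quadratic $q_{\alpha_k}(x^k,\cdot)$ about $x^{k+1}$ and using (8), we get

$$\frac{\|x^{k+1}-x^*\|^2}{2\alpha_k}=q_{\alpha_k}(x^k,x^*)-q_{\alpha_k}(x^k,x^{k+1}).$$

Since $f(x^k)$ decreases to $f(x^*)$, (6) and (3) give

$$q_{\alpha_k}(x^k,x^{k+1})\ge-\delta_k\ge f(x^*)-f(x^k)\ge\langle\nabla f(x^k),x^*-x^k\rangle+\frac l2\|x^k-x^*\|^2.$$

Substitute this in the preceding identity. □

It remains to justify the two corrections.

*Example 1 (without (H3), both conclusions fail, even for convex $f$ and the largest allowed stepsizes).* Let $n=2$ and $s=1$. For $k\ge0$, put

$$t_k=1-2^{-k-1},\qquad\lambda_k=\frac{2-t_k}{3(t_{k+1}-t_k)}\ge2.$$

Let $f(x)=\varphi(x_1)$, where $\varphi'(t)=t-2$ outside $[t_0,1)$ and

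$$\varphi'(t)=\min\{t_k+\lambda_k(t-t_k),\,t_{k+1}\}-2\quad\text{on }[t_k,t_{k+1}].$$

The function $\varphi'$ is continuous and nondecreasing, and it vanishes at $2$. So $f$ is $C^1$, convex, and bounded below.

Suppose that $x^k=t_ke_1$. For each $\theta>0$, the points $z^k(\alpha,\theta)$ are exactly the points $te_1$ with $t>t_k$. The quotient in (4) has maximum $\lambda_k$ on $(t_k,t_{k+1}]$. On $[t_j,t_{j+1}]$ with $j>k$, it is at most $(t_{j+1}-t_k)/(t_j-t_k)\le3/2$. For $t\ge1$, it equals $1$. Thus $L_k=\lambda_k$, whether $\theta>0$ is fixed or varies, and $\alpha_k=1/(3L_k)$ gives $x^{k+1}=t_{k+1}e_1$.

Starting from $t_0e_1$, the iterates converge to $e_1$. Since $\nabla f(e_1)=-e_1$, this point is not $\alpha$-stationary, and $\|\nabla_{\Gamma_k}f(x^k)\|\to1$.

*Example 2 (with any one fixed $\theta$, stationarity fails, even for $\alpha_k\equiv1$).* For $\theta=0$, every quotient is $0/0$, so fix $\theta\in(0,1]$. Choose an integer $m\ge(20/\theta)^2$, put $s=2m-1$ and $n=2s+1$, and read indices modulo $n$. Let

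$$x^0=(1,2,\dots,m,\dots,2,1,0,\dots,0),$$

and let $x^k$ be its cyclic shift by $k$ places to the right. The vector $d^0=x^1-x^0$ consists of $m$ entries $-1$, then $m$ entries $1$, then zeros. Hence $\|d^0\|=\sqrt{2m}$ and $\|d^1-d^0\|=\sqrt6$.

The sets

$$D_k=\{z:I_1(z)\subset\{k,\dots,k+s\},\ z_{k+s}\ge\theta/2\},\qquad0\le k<n,$$

are closed, and $x^k\in D_k$. They are pairwise disjoint: a common point of $D_j$ and $D_k$ forces both $j-k$ and $k-j$ into $\{0,\dots,s\}$ modulo $2s+1$. A smooth partition of unity therefore gives a smooth $f\ge0$ that equals $\|z-x^k-md^k\|^2/(2m)$ near each $D_k$. Thus

$$\nabla f(z)=\frac{z-x^k}m-d^k\quad\text{on }D_k.\tag{9}$$

In particular, $x^k-\nabla f(x^k)=x^{k+1}\in C$, so unit stepsizes generate the periodic sequence $\{x^k\}$.

We check that unit stepsizes are admissible when the supremum in (4) is taken over $\alpha$ only. By the cyclic symmetry of (9), it suffices to treat $k=0$. We have

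$$x^0-\alpha\nabla f(x^0)=(1-\alpha,\dots,m-\alpha,\ m-1+\alpha,\dots,1+\alpha,\ \alpha,\ 0,\dots,0).$$

Projection onto $C$ keeps the $s$ largest positive entries, or all of them if there are fewer, and sets the rest to zero [2, Proposition 3.1]. So there are two possibilities for $z=z^0(\alpha,\theta)$.

*Case 1.* We have $\alpha\le1/2$, and only the entry in place $2m$ is removed. Then $z\in D_0$, and the quotient is $1/m$.

*Case 2.* We have $\alpha\ge1/2$, and the entries in places $m+1,\dots,2m$ are kept. Then $z\in D_1$ and $\|z-x^0\|\ge\theta\sqrt m/2\ge10$. By (9),

$$\|\nabla f(z)-\nabla f(x^0)\|\le\frac{\|z-x^0\|}m+\sqrt{2/m}+\sqrt6\le\Big(\frac1{400}+\frac3{10}\Big)\|z-x^0\|.$$

Hence $L_k<1/3$, as required. In both cases, the $s$th entry of the projection is $1+\alpha\ne x_s^0$. So the accumulation point $x^0$ is not $\alpha$-stationary.

*Remark 2.* The objective in Example 2 is not convex. If $f$ is $2s$-RC, Theorem 1 also holds with the single value $\theta=1$ in (4). Indeed, $-\delta_k\le\langle\nabla f(x^{k+1}),d^k\rangle$ then replaces the mean value theorem, so (5) is needed only at $z=x^{k+1}$. We make no claim for restricted convex $f$ with one fixed $\theta<1$, a case that the argument of [4] does not cover either.

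## 4. Conclusions

Once the two conditions used in its proof are stated, the main theorem of [4] follows from inequality (6). Taking $y=x^k$ gives descent, which in turn bounds the projected gradient. Fixing $y$ and passing to the limit gives $\alpha$-stationarity. Neither conclusion requires restricted convexity.
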